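\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Wcal}{\mathcal{W}}

\title{A Short Proof of the Greedy Guarantees for Non-Preemptive
Scheduling of Jobs with Decaying Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When jobs lose value as they wait, a scheduler needs simple priority
rules whose losses can be bounded. We consider non-preemptive service
on identical processors, with all jobs present at the outset,
non-negative and non-increasing values, and independent positive
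integer service times $\sigma_j$ of finite mean. The central theorem
of Master, Chan, and Bambos states that serving jobs by expected
reward per unit of expected service time is a
$(2+\Delta)$-approximation, where
$\Delta=\E[\max_j\sigma_j]/\min_j\E[\sigma_j]$. We prove this theorem,
for every number of processors and every starting state, by one
charging step and a four-line calculation. The proof uses no dynamic
programming, no induction, and no structural property of optimal
policies. The same charging step improves their guarantee for serving
jobs by expected reward, and a variant recovers their factor $2$ for
identically distributed service times. We also show that, as a
function of $\Delta$ alone, the factor $2+\Delta$ cannot be lowered at
any rational $\Delta>1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
After a mass casualty incident, many patients compete for a few
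operating rooms. The benefit of each operation shrinks while the
patient waits, its duration is uncertain, and it cannot be interrupted
once begun. \citet{MCB} model this situation as non-preemptive
scheduling of a fixed set of jobs with independent service times
$\sigma_j$ and arbitrary non-negative, non-increasing values. Optimal
scheduling is NP-hard, so they study three rules for filling a free
processor:
\begin{enumerate}
\item the \textbf{greedy policy} ranks waiting jobs by expected reward;
\item the \textbf{rate greedy policy} ranks them by expected reward
  divided by expected service time;
\item the \textbf{Earliest Deadline First (EDF) policy} ranks them by
  the time at which their value vanishes.
\end{enumerate}
Their main theorem is that the rate greedy policy earns at least a
fraction $1/(2+\Delta)$ of the optimal expected reward, where
$\Delta=\E[\max_j\sigma_j]/\min_j\E[\sigma_j]$. They obtain their other
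guarantees by adapting its proof.

We give a direct proof. Run the heuristic alongside an arbitrary
competing policy, drawing the service times of the waiting jobs
independently in the two runs. Suppose the competitor starts job $j$
on some processor. If the heuristic has already started $j$, it has
done at least as well on that job. Otherwise, unless $j$ is worthless,
the heuristic is using that processor for a job $i$ which it preferred
to $j$, and we charge $j$ to $i$. The competitor starts all jobs
charged to $i$ during the service of $i$, so their total length is at
most the length of $i$ plus that of one overhanging job. The jobs
already started, the length of $i$, and the overhang account for the
three terms of $1+1+\Delta$.

The argument also gives the following.
\begin{itemize}
\item The greedy guarantee improves from
  $1+2\E[\sigma_{\max}/\sigma_{\min}]$ to
  $1+\E\lceil\sigma_{\max}/\sigma_{\min}\rceil$, where $\sigma_{\max}$
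  and $\sigma_{\min}$ are the largest and smallest service times.
\item For independent and identically distributed (IID) service times,
  a different coupling makes the charge one-to-one. This yields the
  known factor $2$ for both greedy policies.
\item The known guarantee for EDF with IID service times follows too,
  provided that a job counts as expired once its \emph{expected
  reward} is zero. An example shows that the guarantee fails without
  this proviso.
\end{itemize}

Section~\ref{sec:model} sets up the model and
Section~\ref{sec:heuristics} states the guarantees.
Section~\ref{sec:eval} compares them with worst-case examples, and
Section~\ref{sec:conclusion} concludes. The proofs are in the
appendices. The main theorem needs only Appendices~\ref{app:lemma}
and~\ref{app:rate}.

\subsection{Literature Review}
The factor $2+\Delta$, and the factor $2$ for IID service times, go
back to \citet{CB}. \citet{MCB} add the greedy and EDF guarantees; we
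use the numbering of their arXiv version. These two papers contain the
only proofs of the $2+\Delta$ bound that we know of, and both work
with the optimal value function. The proof in \citet{MCB} rests on
four lemmas: monotonicity in the set of jobs, optimality of non-idling
policies, a bound for a virtual machine that serves jobs instantly,
and an exchange inequality for valueless replica jobs. The last is
proved by having one policy simulate another. The lemmas are then
combined through the Bellman equation in an induction on the number of
waiting jobs. Our proof compares two schedules directly and needs none
of these steps.

The ingredients we use are familiar. Charging a job either to itself
or to the job that occupies its slot is the classical analysis of
greedy scheduling for unit packets with deadlines
\citep{Hajek,Kesselman}; see \citet{BarNoy} for greedy algorithms with
deterministic jobs of unequal lengths. The independence of a job's
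start time and its own service time underlies the relaxations of
\citet{MSU}. In their work on the stochastic knapsack problem,
\citet{DGV} bound the total mean size of adaptively chosen items by
the capacity plus one overflowing item. We apply that idea with each
service period of the heuristic as a knapsack. Comparison with an
independent copy of the randomness is also standard, for instance in
stochastic probing \citep{BSZ}. Our contribution is to see that these
ideas together give the full theorem.

Guarantees of a factor $2$ for myopic policies are known in
neighboring models. \citet{CF} prove one for stochastic depletion
problems, which include preemptive scheduling problems. \citet{Gong}
prove one for reusable resources by coupling usage durations.
\citet{XGP} prove one for a single server with expiring jobs and IID
service times, by synchronizing the two systems and then charging. Our
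treatment of the IID case applies this kind of coupling to each
processor. No result from these papers is assumed below.

\section{Model Formulation}\label{sec:model}
The model is that of \citet{MCB}.

\subsection{System Dynamics}
There are $N$ identical processors and a finite set $\Jcal$ of jobs,
all present at time $0$. Time is slotted. The service times
$\sigma_j\in\{1,2,\dots\}$ are independent, with finite means $\mu_j$.
A job $j$ started at time $u$ holds its processor during
$[u,u+\sigma_j)$ and earns $v_j(u+\sigma_j)$, where $v_j$ is
deterministic, non-negative, and non-increasing.

In each slot a policy matches some of the waiting jobs to free
processors. Its choice is a deterministic function of the starts and
completions observed so far, and it may leave processors idle. A state
$s$ records which jobs are waiting, which are complete, and where and
when the others began. Given state $s$ at time $t$, let $V_t^\pi(s)$
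be the expected total reward of the jobs that policy $\pi$ starts from
time $t$ on, and let $V_t^*(s)=\sup_\pi V_t^\pi(s)$.

\subsection{Preliminary Mathematical Results}
Fix $s$ and $t$. Let $\Wcal$ be the set of waiting jobs, and let
$\rho_n\ge t$ be the possibly random time at which processor $n$ is
first free. A run of a policy is determined by $\rho=(\rho_n)$ and by
a vector $\sigma=(\sigma_j)_{j\in\Jcal}$ drawn from the original
service distributions, independently of $\rho$. Coordinates of
$\sigma$ outside $\Wcal$ are unused.

For $j\in\Wcal$, let $T_j$ be its start time ($\infty$ if it never
starts) and $n_j$ its processor. Changing $\sigma_j$ changes nothing
that is observed before $j$ starts. Hence
\begin{equation}\label{eq:na}
  (T_j,n_j)\ \text{is a function of $\rho$ and $(\sigma_k)_{k\ne j}$.}
\end{equation}
Define the expected reward $w_j(u)=\E[v_j(u+\sigma_j)]$, with
$w_j(\infty)=0$. This function is non-negative and non-increasing. By
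\eqref{eq:na}, $T_j$ is independent of $\sigma_j$, so
\begin{equation}\label{eq:value}
  V_t^\pi(s)=\E\sum_{j\in\Wcal}w_j(T_j).
\end{equation}

\section{Heuristic Policies and Performance Guarantees}
\label{sec:heuristics}
At time $u$, the greedy policy $\pi^G$ gives job $j$ the index
$w_j(u)$, and the rate greedy policy $\pi^g$ gives it the index
$w_j(u)/\mu_j$. Each chooses a matching of largest total index, with
any rule for ties. Adding a job to this matching, or exchanging one
job for another, cannot increase the total. So whenever a job $j$ is
left waiting at time $u$:
\begin{enumerate}
\item[(P1)] if $w_j(u)>0$, then no processor is left idle in slot $u$;
\item[(P2)] every job started at time $u$ has an index at least that
  of $j$.
\end{enumerate}
We use nothing else about these two policies.

\begin{definition}
A policy $\pi$ is an \emph{$\alpha$-approximation} if
$V_t^*(s)\le\alpha V_t^\pi(s)$ at every state $s$ and time $t$.
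\end{definition}

Write $\sigma_{\max}=\max_{j\in\Jcal}\sigma_j$,
$\sigma_{\min}=\min_{j\in\Jcal}\sigma_j$,
$\mu_{\min}=\min_{j\in\Jcal}\mu_j$, and
$\Delta=\E[\sigma_{\max}]/\mu_{\min}$. The next three statements
contain Theorem~3, Theorem~4, and Proposition~1 of \citet{MCB},
respectively.

\begin{theorem}\label{thm:greedy}
The policy $\pi^G$ is a
$(1+\E\lceil\sigma_{\max}/\sigma_{\min}\rceil)$-approximation, and
hence a $(1+2\E[\sigma_{\max}/\sigma_{\min}])$-approximation.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:rate}
The policy $\pi^g$ is a $(2+\Delta-1/\mu_{\min})$-approximation, and
hence a $(2+\Delta)$-approximation.
\end{theorem}

\begin{proposition}\label{prop:iid}
With equal mean service times, $\pi^G$ and $\pi^g$ are the same rule.
With IID service times, this rule is a $2$-approximation.
\end{proposition}

For EDF, suppose that each job has a finite deadline
$d_j=\max\{u:v_j(u)>0\}$ and that some $w_j(u)$ is positive. Let $M$
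and $m$ be the largest and smallest positive values of $w_j(u)$ over
all $j$ and $u$. Theorem~5 of \citet{MCB} asserts the factor $1+M/m$
for IID service times, with job $j$ counted as expired when $u>d_j$.
Its proof assumes that the selected job has expected reward at least
$m$, but that reward can be zero.

\begin{example}[EDF needs an earlier notion of expiry]\label{ex:edf}
Take one free processor at time $0$ and two jobs with
$\sigma_1=\sigma_2=2$, $v_1(u)=\Ind_{\{u\le1\}}$, and
$v_2(u)=\Ind_{\{u\le2\}}$. Then $M=m=1$. Serving the jobs in deadline
order earns $0$, while the reverse order earns $1$.
\end{example}

We therefore call job $j$ expired at time $u$ when $w_j(u)=0$. Let
$\pi^E$ fill the free processors with unexpired jobs in deadline
order, and only then with expired jobs.

\begin{theorem}\label{thm:edf}
With IID service times, finite deadlines, and $M,m$ as above, the
amended EDF policy $\pi^E$ is a $(1+M/m)$-approximation.
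\end{theorem}

\section{Performance Evaluation}\label{sec:eval}
\citet{MCB} leave open whether their two bounds for non-IID service
times are tight. For fixed service distributions,
Theorems~\ref{thm:greedy} and~\ref{thm:rate} improve both strictly. The
following examples limit further improvement. Each has deterministic
service times and starts at time $0$ with a single free processor.

\begin{example}[The factor $2+\Delta$ is best possible in terms of
$\Delta$]
Fix integers $L>k\ge1$ and take three jobs:
\[
\begin{array}{c|ccc}
 j & 1 & 2 & 3\\ \hline
 \sigma_j & k & L & k+1\\
 v_j(u) & k\,\Ind_{\{u\le k\}} & L\,\Ind_{\{u\le k+L\}} & k+2
\end{array}
\]
Here $\Delta=L/k$. Jobs $1$ and $2$ have initial rate $1$ and job $3$
has a larger rate, so $\pi^g$ starts job $3$. When it finishes, the
other two jobs are worthless, and the total reward is $k+2$. The order
$1,2,3$ collects every reward in full and earns $2k+L+2$. As
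$k\to\infty$ with $L/k$ fixed, the ratio tends to $2+\Delta$. This
covers every rational $\Delta>1$.
\end{example}

\begin{example}[The ceiling in Theorem~\ref{thm:greedy} is needed]
Fix integers $L\ge k\ge1$ and let $q=\lceil L/k\rceil$. Take $q$ jobs
of length $k$ and value $\Ind_{\{u\le qk\}}$, and one job of length
$L$ and constant value $1+\epsilon$, where $\epsilon>0$. The policy
$\pi^G$ starts the latter job. Since $L+k>qk$, it earns nothing more.
Serving that job last earns $q+1+\epsilon$. As $\epsilon\to0$, the
ratio tends to $1+\lceil\sigma_{\max}/\sigma_{\min}\rceil$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Both greedy guarantees come from asking what a competitor can start on
one processor while the heuristic serves one job there. Measuring the
total length of those jobs gives the rate greedy bound, and counting
them gives the greedy bound. With IID service times the two runs can
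be coupled so that each job receives at most one charge, which gives
the factor $2$.

\appendix

\section{A Useful Lemma}\label{app:lemma}
Fix $s$ and $t$ and drop them from the notation. Let $h$ be $\pi^G$ or
$\pi^g$, and let $\pi$ be any policy. Run $h$ on $(\rho,\sigma)$ and
run $\pi$ on $(\rho,\sigma')$, where $\sigma'$ is a copy of $\sigma$
independent of $(\rho,\sigma)$. Primes refer to the run of $\pi$. For
$i\in\Wcal$, let
\[
  B_i=\{\,j\in\Wcal:\ T_j'<T_j,\quad n_j'=n_i,\quad
        T_i\le T_j'<T_i+\sigma_i\,\},
\]
with $B_i=\emptyset$ if $T_i=\infty$. These are the jobs that $\pi$
starts earlier than $h$ does, at a time and on a processor where $h$
is serving $i$. Each $j\in B_i$ has $T_j>T_i$, so $h$ left it waiting
when it started $i$.

\begin{lemma}[Charging]\label{lem:charge}
$\displaystyle
V^\pi\le V^h+\sum_{i\in\Wcal}\E\sum_{j\in B_i}w_j(T_i).$
\end{lemma}

\begin{proof}
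By \eqref{eq:value}, the jobs with $w_j(T_j')\le w_j(T_j)$ contribute
at most $V^h$ to $V^\pi$. Any other job $j$ has $T_j'<T_j$ and
$w_j(T_j')>0$. By (P1), processor $n_j'$ is then busy under $h$ in
slot $T_j'$. Since $T_j'\ge\rho_{n_j'}$, the job it is serving is some
$i\in\Wcal$. Thus $j\in B_i$ and $w_j(T_j')\le w_j(T_i)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Take $h=\pi^g$, fix $i\in\Wcal$, and put $r_i=w_i(T_i)/\mu_i$. Then
\begin{align}
  \E\sum_{j\in B_i}w_j(T_i)
  &\le \E\Big[r_i\sum_{j\in B_i}\mu_j\Big] \label{eq:a}\\
  &= \E\Big[r_i\sum_{j\in B_i}\sigma_j'\Big] \label{eq:b}\\
  &\le \E\big[r_i\,(\sigma_i-1+\sigma_{\max}')\big] \label{eq:c}\\
  &= \Big(1+\frac{\E[\sigma_{\max}]-1}{\mu_i}\Big)\,\E[w_i(T_i)].
     \label{eq:d}
\end{align}
Step \eqref{eq:a} is (P2). Step \eqref{eq:b} holds term by term:
$r_i\Ind_{\{j\in B_i\}}$ is determined by $\rho$, $\sigma$, and
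$(T_j',n_j')$, so by \eqref{eq:na} it is independent of $\sigma_j'$.
Step \eqref{eq:c} holds because $\pi$ serves the jobs of $B_i$ on one
processor, starting none before $T_i$ and finishing all by
$T_i+\sigma_i-1+\sigma_{\max}'$. Step \eqref{eq:d} holds because $r_i$
is independent of $\sigma'$ and, by \eqref{eq:na}, of $\sigma_i$.

The factor in \eqref{eq:d} is at most $1+\Delta-1/\mu_{\min}$. Summing
over $i$ and using \eqref{eq:value} and Lemma~\ref{lem:charge} gives
$V^\pi\le(2+\Delta-1/\mu_{\min})V^h$ for every policy $\pi$. \qed

\section{Proof of Theorem~\ref{thm:greedy}}
Take $h=\pi^G$ and fix $i\in\Wcal$. Let $\hat\sigma$ be $\sigma'$ with
its $i$th coordinate replaced by $\sigma_i$. This vector has the law
of $\sigma$, and by \eqref{eq:na} it is independent of $T_i$.

Since $i\notin B_i$, each job of $B_i$ takes at least
$\hat\sigma_{\min}$ slots under $\pi$. These jobs all start on one
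processor within $[T_i,T_i+\sigma_i)$, so
$(|B_i|-1)\hat\sigma_{\min}<\sigma_i\le\hat\sigma_{\max}$. Hence
$|B_i|\le\lceil\hat\sigma_{\max}/\hat\sigma_{\min}\rceil$, and (P2)
gives
\[
  \E\sum_{j\in B_i}w_j(T_i)\le\E\big[w_i(T_i)\,|B_i|\big]
  \le\E[w_i(T_i)]\;\E\lceil\sigma_{\max}/\sigma_{\min}\rceil .
\]
Sum over $i$ and apply \eqref{eq:value} and Lemma~\ref{lem:charge}.
The second claim follows from $\lceil x\rceil<x+1\le2x$ for
$x\ge1$. \qed

\section{Proof of Proposition~\ref{prop:iid}}
With equal means the two indices are proportional, which proves the
first claim. By (P1) and (P2), the second is the case $c=1$ of the
following lemma.

\begin{lemma}\label{lem:iid}
Let the service times be IID and let $c\ge1$. Suppose that a policy
$h$ satisfies (P1), and that $w_j(u)\le c\,w_i(u)$ whenever $h$ starts
$i$ at time $u$ and leaves $j$ waiting. Then $h$ is a
$(1+c)$-approximation.
\end{lemma}

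\begin{proof}
Let $X_{n,k}$ be IID service times, independent of $\rho$. Run $h$ and
an arbitrary policy $\pi$ with the same $\rho$, and in both runs give
length $X_{n,k}$ to the $k$th job of $\Wcal$ started on processor $n$.
Within either run, every start draws a fresh sample. Each run
therefore has its correct law, and \eqref{eq:value} applies.

As before, the jobs with $w_j(T_j')\le w_j(T_j)$ contribute at most
$V^h$ to $V^\pi$. Let $j$ be any other job, say the $k$th that $\pi$
starts on processor $n$. Then $w_j(T_j')>0$ and
\[
  u:=\rho_n+X_{n,1}+\dots+X_{n,k-1}\le T_j'<T_j .
\]
Through time $u$, the policy $h$ leaves $j$ waiting with positive
expected reward, so by (P1) it leaves no processor idle. It therefore
starts a $k$th job $i$ on processor $n$ at exactly time $u$, and
$w_j(T_j')\le w_j(u)\le c\,w_i(T_i)$. Distinct jobs $j$ have distinct
positions $(n,k)$, and so are charged to distinct jobs $i$. These jobs
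thus contribute at most $c\,V^h$ to $V^\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:edf}}
The policy $\pi^E$ satisfies (P1). Suppose that it starts $i$ at time
$u$ and leaves $j$ waiting. Either $w_j(u)=0$, or both jobs are
unexpired, in which case $w_j(u)\le M$ and $w_i(u)\ge m$. In both
cases $w_j(u)\le(M/m)\,w_i(u)$, so Lemma~\ref{lem:iid} applies with
$c=M/m$. \qed

\end{document}
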